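\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\mathsf{d}_1}
\newcommand{\dtwo}{\mathsf{d}_2}
\newcommand{\dstar}{\mathsf{d}_*}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf\large FINITE-DIMENSIONAL GAUSSIAN APPROXIMATION FOR DEEP NEURAL NETWORKS: OPTIMAL RATES AND DEPENDENT WEIGHTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
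\maketitle

\begin{abstract}
Consider a random neural network with Lipschitz activation, hidden widths $n_1,\dots,n_{L-1}$ and output dimension $n_L$, evaluated at finitely many inputs. For independent weights with three moments, we show that the Wasserstein-$1$ distance to the Gaussian limit is $O(n_L\sum_{\ell<L}n_\ell^{-1/2})$. Neither biases nor a rank condition on the covariance is needed, and every exponent is optimal. This is the rate proposed by Balasubramanian and Ross, who obtained $n^{-(1/6)^{L-1}+\epsilon}$ for widths of order $n$. We then drop independence within the layers, asking only that each weight matrix have exchangeable rows. The error is bounded in terms of the row sums, the inner products of rows, and a Lyapunov sum. This gives the rate $n^{-1/2}$ for orthogonal and randomized Hadamard weights, and necessary and sufficient conditions for universality.
\end{abstract}

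\section{Introduction}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|l|}\hline
Source & Weights (moments) & Activation & Also required & Metric & Rate\\ \hline
\citet{BT} & Gaussian & Lip & & $W_2$ & $n^{-1/2}$\\ \hline
Balasubramanian and & independent ($>4$) & Lip & & $W_1$ & $n^{-(1/6)^{L-1}+\epsilon}$\\
Ross (2025) & & & & & at best\\ \hline
\citet{Celli} & i.i.d.\ ($5\cdot2^{L}$) & Lip & biases, one input & $W_1$ & $n^{-1/2}$\\
 & i.i.d.\ ($5\cdot2^{L+1}$) & Lip & biases, full rank & convex & $n^{-1/2}$\\ \hline
\citet{GKR} & i.i.d.\ (3) & $C_b^3$ & biases, full rank & $W_1$, TV & $n^{-1/2}$\\ \hline
Theorem~\ref{thm:ind} & independent (3) & Lip & & $W_1$ & $n^{-1/2}$\\ \hline
Theorem~\ref{thm:exch} & exchangeable rows & Lip & $\eps_\ell=O(n^{-1/2})$ & $W_1$ & $n^{-1/2}$\\ \hline
\end{tabular}
\caption{Bounds for finite-dimensional distributions when all hidden widths are of order $n$. Only the principal hypotheses are shown. The quantity $\eps_\ell$ is defined through~\eqref{eq:eps}.}
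\label{tab}
\end{table}

Fix a depth $L\ge2$, dimensions $n_0,\dots,n_L$, and an \emph{activation} $\sigma:\R\to\R$, which acts on vectors entry by entry. \emph{Weight} matrices $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ determine a fully connected network $F^{(L)}:\R^{n_0}\to\R^{n_L}$ by
\begin{equation}\label{eq:net}
F^{(1)}(x)=W^{(0)}x,\qquad F^{(\ell+1)}(x)=W^{(\ell)}\sigma\bigl(F^{(\ell)}(x)\bigr),\quad \ell=1,\dots,L-1.
\end{equation}
Before training the weights are random, and for large \emph{hidden widths} $n_1,\dots,n_{L-1}$ the function $F^{(L)}$ resembles a Gaussian process. This goes back to \citet{Neal} for $L=2$, and to \citet{Lee18} and \citet{Matthews} for deep networks. \citet{Hanin} proved it for general i.i.d.\ weights with all moments. We study two questions about the finite-dimensional distributions: how fast they converge, and for which weights.

For Gaussian weights, \citet{BT} obtained the rate $n^{-1/2}$ when the hidden widths are of order $n$. If the limiting covariance has full rank, the rate improves to $n^{-1}$; see \citet{Favaro}, \citet{Trevisan} and \citet{CP}. For general independent weights, functional bounds were given by \citet{BGRS}. Our starting point is Theorem~1.1 of \citet{BR}. For a Lipschitz activation and independent weights with $2p>4$ moments (three in the last layer), it bounds the Wasserstein-$1$ distance by
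\begin{equation}\label{eq:BR}
\mathtt C\,n_L^{1/3}\sum_{m=1}^{L-1}n_m^{-\frac16\left(\frac{p-2}{3(2p-1)}\right)^{L-m-1}},
\end{equation}
with no condition on the limiting covariance. Their Remarks~1.3 and~1.4 propose $n_L^{\phi}\sum_m n_m^{-1/2}$, for some $\phi>0$, as the optimal rate, and leave open whether it holds without further assumptions.

Two later papers reach $n^{-1/2}$ with further assumptions; see Table~\ref{tab}. \citet{Celli} requires Gaussian biases of positive variance and a number of moments exponential in $L$. Her Wasserstein bound is for one input, and her bound for several inputs is in the convex distance under a non-degeneracy condition. \citet{GKR} need only three moments. To get $n^{-1/2}$ they require Gaussian biases, a Gaussian first layer, invertible covariances, and a bounded activation with three bounded derivatives.

Many initializations have dependent entries, including orthogonal matrices, low-rank products, fast structured transforms and sparse matrices with fixed fan-in. Gaussian limits without rates were obtained by \citet{Huang} for orthogonal weights, and by \citet{NNT} for matrices that are exchangeable in both rows and columns and satisfy moment conditions up to order eight. We know of no earlier rate for a general class of dependent weights.

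\subsection{Main results}

Fix inputs $\chi=(x_1,\dots,x_s)$ and view $F^{(\ell)}(\chi)$ as an $n_\ell\times s$ matrix with rows $F^{(\ell)}_i\in\R^s$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|X\|_2=(\E|X|^2)^{1/2}$, and $\mathsf d_p$ for the Wasserstein-$p$ distance based on $|\cdot|$. For $1\le\ell\le L-1$ fix $c_w^{(\ell)}>0$ and define normalized weights $w^{(\ell)}$ by
\[
W^{(\ell)}=\bigl(c_w^{(\ell)}\bigr)^{1/2}\,w^{(\ell)}.
\]
The limit is the usual one: $G^{(1)}=F^{(1)}$, and $G^{(\ell+1)}(\chi)$ has independent centered Gaussian rows with covariance $c_w^{(\ell)}\,\E[\sigma(G_1^{(\ell)})\sigma(G_1^{(\ell)})^\top]$.

The following assumptions hold throughout. The activation is Lipschitz, the hidden widths are at least two, and the matrices $W^{(0)},\dots,W^{(L-1)}$ are independent of one another. The rows of $W^{(0)}$ are i.i.d.\ with a law $\nu$ having a finite moment of order $q\in(2,3]$. We call $\sigma,\chi,\nu,q,L$ and the $c_w^{(\ell)}$ the \emph{limit data}.

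\begin{theorem}\label{thm:ind}
For $1\le \ell\le L-1$, let $w^{(\ell)}$ have identically distributed rows and independent centered entries of variance $1/n_\ell$. Put $\lambda_\ell=\sum_{k}\E\bigl[|w^{(\ell)}_{1k}|^2\wedge|w^{(\ell)}_{1k}|^q\bigr]$. Then
\[
\done\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)\le \mathtt C\,n_L\sum_{\ell=1}^{L-1}\bigl(\lambda_\ell+n_\ell^{1-q/2}\bigr),
\]
where $\mathtt C$ depends only on the limit data. In particular, if $\E|w_{ik}^{(\ell)}|^q\le c_q\,n_\ell^{-q/2}$ for all $i,k,\ell$, then
\begin{equation}\label{eq:rate}
\done\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)\le \mathtt C\,(1+c_q)\,n_L\sum_{\ell=1}^{L-1}n_\ell^{-(q-2)/2}.
\end{equation}
\end{theorem}

The hypotheses of \citet{BR} imply these with $q=3$, so their proposed rate holds with $\phi=1$. Constants aside, \eqref{eq:rate} is then at most the cube of~\eqref{eq:BR}. Also, $\lambda_\ell\to0$ is Lindeberg's condition, so convergence needs no moment beyond the second outside the first layer. The form of~\eqref{eq:rate} cannot be improved.

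\begin{proposition}\label{prop:sharp}
Consider the setting of~\eqref{eq:rate}, with $c_q$ bounded.
\begin{enumerate}
\item[(a)] For each $L$, $q$ and $m\le L-1$ there are limit data and $c>0$ with the following property. If $n_L=1$, $n_m$ is large, and the other hidden widths are large enough, then some weights give a distance of at least $c\,n_m^{-(q-2)/2}$.
\item[(b)] For $q=3$, the factor $n_L$ cannot be replaced by $n_L^\phi$ with $\phi<1$.
\item[(c)] For $q=3$ and any $p\ge3$, the constant cannot depend on $\nu$ only through a bound on its $p$th moment.
\end{enumerate}
\end{proposition}

\begin{remark}
The limiting covariances may be singular. Our constant does involve the smallest \emph{nonzero} eigenvalue of the matrix $M$ in~\eqref{eq:M}, for each layer. The constant in~\eqref{eq:BR} involves no eigenvalues and is uniform in $\nu$ under a moment bound. By part~(c), such uniformity is impossible at the rate $n^{-1/2}$. We do not track the dependence on $L$ or $s$.
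\end{remark}

We turn to dependent weights. For a random $d\times n$ matrix $w$, let $\xi\in\R^d$ be its vector of row sums and $\Gamma=ww^\top$ the Gram matrix of its rows. With $g$ standard Gaussian in $\R^d$, set
\begin{equation}\label{eq:eps}
\eps(w)=\dtwo(\xi,g)+\bigl\|\Gamma^{1/2}-I\bigr\|_2+\Bigl\|1\wedge\sum_{k=1}^n|w_{1k}|^q\Bigr\|_2 .
\end{equation}
For $1\le\ell\le L-2$, let $\eps_\ell$ be this quantity for the first \emph{two} rows of $w^{(\ell)}$, and let $\eps_{L-1}=\eps(w^{(L-1)})$.

\begin{theorem}\label{thm:exch}
For $1\le\ell\le L-1$, suppose that the rows of $w^{(\ell)}$ are exchangeable and $\eps_\ell\le1$. Then
\[
\done\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)\le \mathtt C\sum_{\ell=1}^{L-1}\bigl(\eps_\ell+n_\ell^{1-q/2}\bigr),
\]
where $\mathtt C$ depends only on the limit data and $n_L$. In any layer satisfying the hypothesis of Theorem~\ref{thm:ind}, $\eps_\ell$ may be replaced by $\lambda_\ell$.
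\end{theorem}

The entries need not be centered or uncorrelated, and the columns need not be exchangeable. Each term of~\eqref{eq:eps} corresponds to a necessary condition. For a sequence of $d\times n$ matrices with $d$ fixed, consider
\begin{equation}\label{eq:U}
\xi\to g\ \text{in law},\qquad \Gamma\to I\ \text{in probability},\qquad \max_k|w_{1k}|\to0\ \text{in probability}.
\end{equation}

\begin{corollary}\label{cor:iff}
Let the hidden widths tend to infinity with $n_L$ fixed. Suppose each $w^{(\ell)}$ has exchangeable rows and $\E\xi_1^2=\E\Gamma_{11}=1$.
\begin{enumerate}
\item[(a)] If the matrices defining $\eps_1,\dots,\eps_{L-1}$ satisfy~\eqref{eq:U}, then $\done(F^{(L)}(\chi),G^{(L)}(\chi))\to0$ for all $\sigma,\chi,\nu$.
\item[(b)] If $L=2$ and $F^{(2)}(\chi)\to G^{(2)}(\chi)$ in law for all $\sigma,\chi,\nu$, then $w^{(1)}$ satisfies~\eqref{eq:U}.
\end{enumerate}
\end{corollary}

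The normalization holds whenever the entries of a row are centered and uncorrelated with variance $1/n_\ell$. Among such ensembles, \eqref{eq:U} describes exactly those that can be used in any layer after the first, in any network, without changing the limit.

\begin{remark}\label{rem:ex}
Here are some examples, with $q=3$ and $n=n_\ell$. Since $|\Gamma^{1/2}-I|\le|\Gamma-I|$ and $\sum_k|w_{1k}|^3\le(\Gamma_{11}\sum_kw_{1k}^4)^{1/2}$, splitting according to whether $\Gamma_{11}>2$ gives
\[
\eps(w)\le\dtwo(\xi,g)+2\|\Gamma-I\|_2+\Bigl(2\sum_k\E w_{1k}^4\Bigr)^{1/2}.
\]
We also use that $\dtwo(\sum_kX_k,g)^2\le32\sum_k\E|X_k|^4$ for independent centered vectors whose sum has identity covariance. This is Corollary~2.2 of \citet{Fang}, which refines \citet{Bonis}.
\begin{enumerate}
\item[(i)] \emph{Orthogonal weights.} Let $w$ consist of rows of a Haar orthogonal $n\times n$ matrix. Then $\Gamma=I$, $\sum_k\E w_{1k}^4\le3/n$, and $\xi$ is distributed as $d$ coordinates of $\sqrt nZ/|Z|$ with $Z\sim N(0,I_n)$. Hence $\eps_\ell=O(n^{-1/2})$.
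\item[(ii)] \emph{Structured weights.} Let $w=\Pi QD$, where $Q$ is a fixed matrix with orthonormal rows and entries $O(n^{-1/2})$, such as a normalized Hadamard matrix. Here $\Pi$ is a uniform permutation matrix and $D$ is an independent diagonal matrix of independent uniform signs. Then $\Gamma=I$, and given $\Pi$ the vector $\xi$ is a sum of independent terms. Hence $\eps_\ell=O(n^{-1/2})$.
\item[(iii)] \emph{Fixed fan-in.} Let each row have exactly $r$ nonzero entries, in any pattern with exchangeable rows, equal to $\pm r^{-1/2}$ with independent uniform signs. Then $\Gamma_{ii}=1$, $\E\Gamma_{12}^2\le1/r$, and $\eps_\ell=O(r^{-1/2})$.
\item[(iv)] \emph{Low rank.} Let $w$ be a product of independent Gaussian matrices with inner dimension $r$ and entry variances $1/r$ and $1/n$. Its first $d$ rows are distributed as $P\wt w$, where $\wt w$ has i.i.d.\ $N(0,1/n)$ entries and $rP^2$ is an independent Wishart matrix with $r$ degrees of freedom. Hence $\eps_\ell=O(r^{-1/2}+n^{-1/2})$.
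\item[(v)] \emph{Per-node variances.} Let $w_{ik}=\eta_kZ_{ik}/\sqrt n$, with i.i.d.\ standard Gaussian $Z_{ik}$ and independent i.i.d.\ $\eta_k$ satisfying $\E\eta_1^2=1$. The law of $\eta_1$ may depend on $n$. Then $\xi$ is distributed as $(n^{-1}\sum_k\eta_k^2)^{1/2}g$, and $\eps_\ell=O((\E\eta_1^4/n)^{1/2})$. This is the model of \citet{Lee23}, raised in Remark~1.6 of \citet{BR}, in a regime where its limit is Gaussian.
\end{enumerate}
\end{remark}

\begin{remark}
Both theorems remain true if independent centered Gaussian biases, identically distributed within each layer, are added to the network and to its limit. The reason is given after their proof.
\end{remark}

The argument of \citet{BR} loses a factor $1/3$ in the exponent at each layer by smoothing, and a factor $1/2$ by taking the square root of a covariance between two neurons. We avoid the first loss with a central limit theorem that applies directly to locally Lipschitz functions. For the second, we follow the \emph{bias} and the truncated \emph{mean square} of the empirical covariance of a layer. The law of a Gaussian layer is a smooth function of that covariance, so its fluctuations enter only through their square. Fluctuations as large as $n^{-1/4}$ are therefore harmless, which is why three moments and information about two rows suffice. Smoothness survives a singular limit because the network never leaves the support of its limit. For dependent weights we condition on the weight matrix, and the Gaussian behavior comes from the random order of the neurons in the preceding layer.

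Several of these ingredients have precedents. Induction on empirical averages over a layer is used by \citet{Hanin}, exchangeability of neurons by \citet{Matthews} and \citet{NNT}, and restriction to the range of a singular covariance by \citet{BT}. Second order expansion in the covariance underlies the $n^{-1}$ rates for Gaussian weights cited above. The sources of our central limit theorem are given in Section~\ref{sec:stein}.

\section{The proof}

We prove the two theorems together. Let $e_\ell$ be $\lambda_\ell$ or $\eps_\ell$, according to the hypothesis used for layer $\ell$, and put
\[
\delta=\sum_{\ell=1}^{L-1}\bigl(e_\ell+n_\ell^{1-q/2}\bigr).
\]
Then $n_\ell^{-1/2}\le\delta\le2L$ for each hidden width. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the limit data, and $a\lesssim_db$ if $C$ may also depend on $d$. The subscript $[d]$ selects the first $d$ rows of a matrix, and $\preceq$ is the positive semidefinite order.

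Let $\mathcal F$ be the class of functions on a Euclidean space satisfying $|f(x)-f(y)|\le(1+|x|\vee|y|)^3|x-y|$, and define
\[
\dstar(X,Y)=\sup_{f\in\mathcal F}|\E f(X)-\E f(Y)|\ \ge\ \done(X,Y).
\]
We also use the functions
\[
\varrho(x,y)=(1+|x|+|y|)|x-y|,\qquad H(x)=|x|\wedge|x|^2,\qquad \theta_t(r)=r^2(1\wedge tr)\quad(r,t\ge0).
\]
The last is increasing in $r$, and satisfies
\begin{equation}\label{eq:theta}
\theta_t(r+r')\le8\theta_t(r)+8\theta_t(r'),\qquad \theta_t(r)\le r^2\wedge t^{q-2}r^q .
\end{equation}

When a layer $\ell\le L-1$ is fixed, we abbreviate $n=n_\ell$, $w=w^{(\ell)}$ and $h_k=(c_w^{(\ell)})^{1/2}\sigma(F_k^{(\ell)})$. Thus $F_i^{(\ell+1)}=\sum_kw_{ik}h_k$, and $h=(h_1,\dots,h_n)$ is exchangeable and independent of $w$. Let $\varphi(x)=yy^\top$, where $y=(1,(c_w^{(\ell)})^{1/2}\sigma(x))\in\R^{1+s}$, and set
\begin{equation}\label{eq:M}
\wh M=\frac1n\sum_{k=1}^n\varphi(F_k^{(\ell)})=\begin{pmatrix}1&\wh\mu^\top\\ \wh\mu&\wh K\end{pmatrix},\qquad
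M=\E\varphi(G_1^{(\ell)})=\begin{pmatrix}1&\mu^\top\\ \mu&K\end{pmatrix}.
\end{equation}
The rows of $G^{(\ell+1)}$ are $N(0,K)$. Put $\wh V=\wh K-\wh\mu\wh\mu^\top$ and $V=K-\mu\mu^\top$.

The induction alternates between a statement about moments and one about neurons. Each concerns only the law of $F^{(\ell)}(\chi)$.
\begin{itemize}
\item[$(\mathrm M_\ell)$] We have $|\E\wh M-M|+\E H(\wh M-M)\lesssim\delta$, and $\E\theta_t(|h_1|)\lesssim t^{q-2}+\delta$ for all $t\ge0$.
\item[$(\mathrm N_\ell)$] The matrix $F^{(\ell)}(\chi)$ can be coupled with a matrix $F'$ so that the pairs $(F_i^{(\ell)},F_i')$ are exchangeable in $i$, and
\[
\E\varrho(F_1^{(\ell)},F_1')+\dstar\bigl(F'_{[d]},G_{[d]}^{(\ell)}\bigr)\lesssim_d\delta .
\]
Here $d=2$ if $\ell<L$, and $d=n_L$ if $\ell=L$.
\end{itemize}
Note that $(\mathrm M_\ell)$ implies $\E|h_1|^2=\tr\E\wh K\lesssim1$.

Our first lemma takes the place of a rank assumption. Let $\eta$ be half the minimum of $1$ and the smallest nonzero eigenvalue of $M$, and let $A$ be the event $\{|\wh M-M|\le\eta\}$.

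\begin{lemma}\label{lem:supp}
Almost surely on $A$, we have $\frac12K\preceq\wh K\preceq\frac32K$ and $\frac12V\preceq\wh V\preceq\frac32V$. If $(\mathrm M_\ell)$ holds, then
\begin{equation}\label{eq:bad}
\E\bigl[(1+|\wh M|)\ind_{A^c}\bigr]\lesssim\delta.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that almost surely every row of $F^{(\ell)}$ lies in the support of the law of $G_1^{(\ell)}$. This is clear for $\ell=1$. Suppose it holds for $\ell$, and let $v\in\ker M$. The continuous nonnegative function $v^\top\varphi(\cdot)v$ has mean zero at $G_1^{(\ell)}$, so it vanishes on the support. Hence $\ker M\subset\ker\wh M$. Taking $v=(0,u)$ with $u\in\ker K$ shows that each $h_k$ lies in the range of $K$. So does each $F_i^{(\ell+1)}$, and this range is the support of $G_1^{(\ell+1)}$.

The inclusion of kernels and the choice of $\eta$ give $\frac12M\preceq\wh M\preceq\frac32M$ on $A$. This passes to the lower right blocks. It passes to $V$ and $\wh V$ because $u^\top Vu=\min_t\,(t,u)^\top M(t,u)$, and likewise for $\wh V$. Finally, $1+|\wh M|\lesssim H(\wh M-M)$ on $A^c$.
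\end{proof}

Let $\wt F$ be a $d\times s$ matrix that is zero on $A^c$ and, given $h$, has independent $N(0,\wh K)$ rows on $A$. On $A$ it is the next layer computed with Gaussian weights. We compare $F^{(\ell+1)}$ with $\wt F$, and then $\wt F$ with $G^{(\ell+1)}$.

\subsection{Error for independent to Gaussian weights}

Say that random vectors $X_1,\dots,X_n$, $n\ge2$, are of \emph{permutation type} if $X_k=c_{k\pi(k)}$ for a deterministic array $(c_{ka})$ and a uniform permutation $\pi$ of $\{1,\dots,n\}$. The next lemma serves for both kinds of weights, and is proved in Section~\ref{sec:stein}.

\begin{lemma}\label{lem:clt}
Let $X_{ik}$, $i\le d$, $k\le n$, take values in a subspace $\mathcal E$ of $\R^s$. Suppose the vectors $X_k=(X_{ik})_{i\le d}$ are independent or of permutation type. Put
\[
S_i=\sum_kX_{ik},\qquad S_i'=\sum_kX_{ik}\ind_{\{|X_{ik}|\le1\}},\qquad \Lambda_i=\sum_k\E\bigl[|X_{ik}|^2\wedge|X_{ik}|^3\bigr].
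\]
Assume $\E S_i=0$ and $\sum_k\E|X_{ik}|^2\le b$ for all $i$. Then, with $C$ depending only on $b,d,s$:
\begin{enumerate}
\item[(a)] $\E|S_i'|^4\le C$ and $\E\varrho(S_i,S_i')\le C\Lambda_i$;
\item[(b)] for each covariance $\Sigma$ on $\mathcal E^d$ with eigenvalues in $[1/b,b]$,
\[
\dstar\bigl(S',N(0,\Sigma)\bigr)\le C\Bigl(\sum_{i\le d}\Lambda_i+|\Cov(S)-\Sigma|\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:ind}
Assume $(\mathrm M_\ell)$, and let $w$ be as in Theorem~\ref{thm:ind}. There is a matrix $F'$ such that the pairs $(F_i^{(\ell+1)},F_i')$ are exchangeable and
\[
\E\varrho(F_1^{(\ell+1)},F_1')+\E\,\dstar\bigl(\mathcal L(F'_{[d]}\mid h),\mathcal L(\wt F\mid h)\bigr)\lesssim_d\delta .
\]
\end{corollary}

\begin{proof}
Condition on $h$, take $X_{ik}=w_{ik}h_k$, and set $F_i'=\ind_AS_i'$. On $A$, Lemma~\ref{lem:supp} allows us to apply Lemma~\ref{lem:clt} with $\mathcal E$ the range of $K$, $\Sigma=\Cov(S)=I_d\otimes\wh K$, and $b\lesssim1$. Both conditional errors are $\lesssim_d\Lambda_1$. Averaging over $h$ and using $(\mathrm M_\ell)$,
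\[
\E\Lambda_1=\sum_k\E\bigl[w_{1k}^2\,\theta_{|w_{1k}|}(|h_k|)\bigr]\lesssim\sum_k\E\bigl[w_{1k}^2\bigl((1\wedge|w_{1k}|^{q-2})+\delta\bigr)\bigr]=\lambda_\ell+\delta .
\]
On $A^c$ both $F'$ and $\wt F$ vanish, and $\E[\varrho(F_1^{(\ell+1)},0)\mid h]\lesssim1+\tr\wh K$. Now use~\eqref{eq:bad}.
\end{proof}

\subsection{Error for exchangeable to Gaussian weights}

\begin{lemma}\label{lem:exch}
Assume $(\mathrm M_\ell)$, and let $w$ have exchangeable rows with $\eps(w_{[d]})\le\delta$. Then $F^{(\ell+1)}(\chi)$ can be coupled with a matrix $F'$ so that the pairs $(F_i^{(\ell+1)},F_i')$ are exchangeable and
\[
\E\varrho(F_1^{(\ell+1)},F_1')+\dstar(F'_{[d]},\wt F)\lesssim_d\delta .
\]
\end{lemma}

\begin{proof}
All constants in this proof may depend on $d$. We use $\xi_i$ and $\Gamma_{ii}$ for every row, while $\xi$ and $\Gamma$ refer to the first $d$ rows. Couple $w$ with $g$ so that $\|\xi-g\|_2\le\delta$. Take $(w,g)$, $h$ and a uniform permutation $\pi$ to be independent. Since $h$ is exchangeable, the next layer can be realized as
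\[
F_i=\sum_kw_{ik}h_{\pi(k)}=\xi_i\wh\mu+S_i,\qquad S_i=\sum_kX_{ik},\qquad X_{ik}=w_{ik}(h_{\pi(k)}-\wh\mu).
\]
Write $\E_\pi$ for expectation given $(w,g,h)$. Under it the $X_k$ are of permutation type, and we define $S_i'$ and $\Lambda_i$ as in Lemma~\ref{lem:clt}. The vectors $h_{\pi(k)}-\wh\mu$ are centered, with covariance $\wh V$ and cross-covariances $-\wh V/(n-1)$. Therefore $\E_\pi S_i=0$ and
\begin{equation}\label{eq:permcov}
\sum_k\E_\pi|X_{ik}|^2=\Gamma_{ii}\tr\wh V,\qquad \E_\pi S_iS_j^\top=\frac n{n-1}\Bigl(\Gamma_{ij}-\frac{\xi_i\xi_j}n\Bigr)\wh V .
\end{equation}
Let $B_i=\{\Gamma_{ii}\le4\}$, let $\xi_i'$ be the point of $[-\delta^{-1/2},\delta^{-1/2}]$ nearest to $\xi_i$, and define
\[
T_i=\ind_{B_i}S_i',\qquad F_i'=\ind_A(\xi_i'\wh\mu+T_i).
\]
The pair $(F_i,F_i')$ is a fixed function of $h$, $\pi$ and row $i$ of $w$, so these pairs are exchangeable.

\emph{Step 1: consequences of the bound on $\eps$.} Define $g'$ from $g$ as $\xi'$ was defined from $\xi$. Then $|g_i-g_i'|\le\delta|g_i|^3$ and $|\xi_i'-g_i'|\le|\xi_i-g_i|\wedge2\delta^{-1/2}$. Hence
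\begin{equation}\label{eq:xi}
\|\xi\|_2\lesssim1,\qquad \|\xi'-g\|_2+\|\xi-\xi'\|_2\lesssim\delta,\qquad \E|\xi'-g|^3+\E|\xi'-g|^4\lesssim\delta .
\end{equation}
Next, $|\sqrt{\Gamma_{ii}}-1|\le|\Gamma^{1/2}-I|$ for $i\le d$, and $1\wedge|\Gamma-I|\le3|\Gamma^{1/2}-I|$. So
\begin{equation}\label{eq:gram}
\E\Gamma_{ii}\lesssim1,\qquad \E[(1+\Gamma_{ii})\ind_{B_i^c}]\lesssim\delta^2,\qquad \bigl\|1\wedge|\Gamma-I|\bigr\|_2\lesssim\delta .
\end{equation}
Finally, $\Lambda_i=n^{-1}\sum_{k,a}w_{ik}^2\,\theta_{|w_{ik}|}(|h_a-\wh\mu|)$, and $|\wh\mu|\lesssim1$ on $A$. By~\eqref{eq:theta} and $(\mathrm M_\ell)$, the quantity $\E[\ind_A\Lambda_i\mid w]$ is $\lesssim\Gamma_{ii}$ and also $\lesssim\sum_k|w_{ik}|^q+\delta\,\Gamma_{ii}$. The last term of~\eqref{eq:eps} then gives
\begin{equation}\label{eq:lam}
\bigl\|\ind_{B_i}\E[\ind_A\Lambda_i\mid w]\bigr\|_2\lesssim\delta .
\end{equation}

\emph{Step 2: the truncation error.} By \eqref{eq:permcov}--\eqref{eq:gram}, $\E[\varrho(F_1,0)\mid h]\lesssim1+|\wh M|$. So $A^c$ contributes $\lesssim\delta$ to $\E\varrho(F_1,F_1')$, by~\eqref{eq:bad}. On $A$,
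\[
\varrho(F_1,F_1')\lesssim Q\,\bigl(|\xi_1-\xi_1'|+\ind_{B_1^c}|S_1|+\ind_{B_1}|S_1-S_1'|\bigr),\qquad Q=1+|\xi_1|+|S_1|+|T_1| .
\]
We have $\|\ind_AQ\|_2\lesssim1$, using Lemma~\ref{lem:clt}(a) for $T_1$. Also $\|\ind_{A\cap B_1^c}S_1\|_2\lesssim\delta$ by~\eqref{eq:permcov} and~\eqref{eq:gram}. By Cauchy--Schwarz, the first two terms contribute $\lesssim\delta$. On $A\cap B_1$, Lemma~\ref{lem:clt}(a) gives $\E_\pi[Q|S_1-S_1'|]\lesssim(1+|\xi_1|)\Lambda_1$. Average over $h$, and then apply Cauchy--Schwarz and~\eqref{eq:lam}. The third term also contributes $\lesssim\delta$.

\emph{Step 3: the Gaussian comparison.} Fix $f\in\mathcal F$. Given all other variables, let $Z$ have $d$ independent $N(0,\wh V)$ rows. On $A$, the function $x\mapsto f(\xi'\wh\mu^\top+x)$ is a member of $\mathcal F$ multiplied by $C(1+|\xi'|)^3$. We claim that on $A$,
\begin{equation}\label{eq:cond}
\bigl|\E_\pi f(F'_{[d]})-\E_\pi f(\xi'\wh\mu^\top+Z)\bigr|\lesssim(1+|\xi'|)^3\,Y_0,
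\end{equation}
where
\[
Y_0=1\wedge\Bigl(\sum_{i\le d}(\ind_{B_i^c}+\ind_{B_i}\Lambda_i)+|\Gamma-I|+\frac{1+|\xi|^2}n\Bigr).
\]
Indeed, \eqref{eq:cond} always holds with $1$ in place of $Y_0$, since $T_i$ and $Z$ have bounded conditional fourth moments. If all of $B_1,\dots,B_d$ occur, use~\eqref{eq:permcov} and Lemma~\ref{lem:clt}(b), with $\mathcal E$ the range of $V$ and $\Sigma=I_d\otimes\wh V$. Lemma~\ref{lem:supp} supplies the hypotheses on $\mathcal E$ and $\Sigma$.

Put $Y=\E[\ind_AY_0\mid w]\in[0,1]$. Since $1\wedge((1+|\xi|^2)/n)\le(1+|\xi|)n^{-1/2}$, Step~1 gives $\|Y\|_2\lesssim\delta$. The expectation of~\eqref{eq:cond} over $A$ is thus at most a constant times
\[
\E\bigl[(1+|\xi'|)^3Y\bigr]\lesssim\E\bigl[(1+|g|)^3Y\bigr]+\E|\xi'-g|^3\lesssim\delta .
\]
By~\eqref{eq:xi}, replacing $\xi'$ with $g$ in $\E[\ind_Af(\xi'\wh\mu^\top+Z)]$ costs at most a constant times
\[
\E\bigl[(1+|g|+|\xi'-g|)^3|\xi'-g|\bigr]\lesssim\|\xi'-g\|_2+\E|\xi'-g|^4\lesssim\delta .
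\]
Given $h$, the rows of $g\wh\mu^\top+Z$ are independent centered Gaussians with covariance $\wh\mu\wh\mu^\top+\wh V=\wh K$. As $F'$ and $\wt F$ both vanish on $A^c$, the proof is complete.
\end{proof}

\subsection{Error for the Gaussian mixture, and the induction}

\begin{lemma}\label{lem:mix}
If $(\mathrm M_\ell)$ holds, then $\dstar(\wt F,G_{[d]}^{(\ell+1)})\lesssim_d\delta$ and $\done(\wt F,G_{[d]}^{(\ell+1)})\lesssim d\,\delta$.
\end{lemma}

\begin{proof}
We may assume $K\ne0$, and we work in the range of $K$. For $\frac12K\preceq P\preceq\frac32K$, let $p_P$ be the $N(0,P)$ density on that space, and let $Z$ have $d$ independent rows with this density. For a test function with $f(0)=0$, put $\psi(P)=\E f(Z)$.

Let $\partial$ denote differentiation in $P$ along a symmetric matrix of norm one, and let $U_j=\sum_{i\le d}\partial^j\log p_P(Z_i)$. Then
\[
\partial\psi=\E[f(Z)U_1],\qquad \partial^2\psi=\E[f(Z)(U_1^2+U_2)] .
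\]
Both multipliers have mean zero, as one sees from constant $f$. Both have $L^2$ norm $\lesssim d$, because the summands of $U_1$ and $U_2$ have bounded moments and those of $U_1$ are independent and centered. Hence $|\partial\psi|+|\partial^2\psi|\lesssim d\,(\operatorname{Var}f(Z))^{1/2}$.

If $f$ is $1$-Lipschitz, then $\operatorname{Var}f(Z)\lesssim1$ by the Gaussian Poincar\'e inequality, and $|\psi(K)|\lesssim\sqrt d$. Taylor's formula and Lemma~\ref{lem:supp} give
\begin{align*}
|\E f(\wt F)-\psi(K)|&\le\bigl|\E[(\psi(\wh K)-\psi(K))\ind_A]\bigr|+|\psi(K)|\,\mathbb P(A^c)\\
&\lesssim d\,\Bigl(\bigl|\E[(\wh K-K)\ind_A]\bigr|+\E\bigl[|\wh K-K|^2\ind_A\bigr]+\mathbb P(A^c)\Bigr).
\end{align*}
Each term in parentheses is $\lesssim\delta$, by $(\mathrm M_\ell)$ and~\eqref{eq:bad}. For $f\in\mathcal F$, the variance and $|\psi(K)|$ are $\lesssim_d1$, and the same argument applies.
\end{proof}

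\begin{lemma}\label{lem:NM}
The statement $(\mathrm M_1)$ holds, and $(\mathrm N_\ell)$ implies $(\mathrm M_\ell)$ for $2\le\ell\le L-1$.
\end{lemma}

\begin{proof}
For $\ell=1$, the matrix $\wh M$ is an average of i.i.d.\ terms with mean $M$ and a finite moment of order $q/2$. The inequality of \citet{vBE} states that $\E|\sum_kY_k|^r\le2\sum_k\E|Y_k|^r$ for independent centered real variables and $1\le r\le2$. Applied to each entry, it gives
\[
\E H(\wh M-M)\le\E|\wh M-M|^{q/2}\lesssim n_1^{1-q/2}.
\]
The bound on $\E\theta_t(|h_1|)$ follows from~\eqref{eq:theta}.

Now assume $(\mathrm N_\ell)$, and let $\wh M'=n^{-1}\sum_k\varphi(F_k')$. Since $|\varphi(x)-\varphi(y)|\lesssim\varrho(x,y)$, we have $\E|\wh M-\wh M'|\lesssim\delta$. The entries of $\varphi(x)$, the function $|x|^4$, and the function $\langle\varphi(x)-M,\varphi(y)-M\rangle$ are bounded multiples of members of $\mathcal F$. The last has mean zero at $(G_1^{(\ell)},G_2^{(\ell)})$. It follows that $|\E\wh M'-M|\lesssim\delta$ and $\E|F_1'|^4\lesssim1$. By exchangeability,
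\[
\E|\wh M'-M|^2=\frac1n\E|\varphi(F_1')-M|^2+\frac{n-1}n\E\bigl\langle\varphi(F_1')-M,\varphi(F_2')-M\bigr\rangle\lesssim\delta .
\]
As $H(x+y)\le2|x|+4|y|^2$, this proves the first half of $(\mathrm M_\ell)$. For the second half, $|h_1|\lesssim1+|F_1'|+|F_1^{(\ell)}-F_1'|$, so~\eqref{eq:theta} gives
\[
\E\theta_t(|h_1|)\lesssim t^{q-2}\,\E(1+|F_1'|)^q+\E|F_1^{(\ell)}-F_1'|^2\lesssim t^{q-2}+\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ind} and~\ref{thm:exch}]
Lemma~\ref{lem:mix}, together with Corollary~\ref{cor:ind} or Lemma~\ref{lem:exch}, shows that $(\mathrm M_\ell)$ implies $(\mathrm N_{\ell+1})$. By Lemma~\ref{lem:NM} and induction we reach $(\mathrm M_{L-1})$. Only $d=2$ has been used so far, so the constants do not depend on $n_L$. One more step gives $(\mathrm N_L)$, and Theorem~\ref{thm:exch} follows from
\[
\done\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)\le n_L\,\E|F_1^{(L)}-F_1'|+\dstar\bigl(F',G^{(L)}(\chi)\bigr).
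\]

For Theorem~\ref{thm:ind} we take the last step differently. Let $\ell=L-1$ and $d=n_L$. Given $h$, both $F^{(L)}(\chi)$ and $\wt F$ have i.i.d.\ rows. Coupling them row by row and using Corollary~\ref{cor:ind} for a single row,
\[
\done\bigl(F^{(L)}(\chi),\wt F\bigr)\le n_L\,\E\,\done\bigl(\mathcal L(F_1^{(L)}\mid h),\mathcal L(\wt F_1\mid h)\bigr)\lesssim n_L\delta .
\]
The second bound of Lemma~\ref{lem:mix} completes the proof.
\end{proof}

With biases, an independent Gaussian multiple of $(1,\dots,1)$ is added to each row of $F^{(\ell)}$ and of $G^{(\ell)}$. The rows of $F^{(\ell)}$ still lie in the support of $G_1^{(\ell)}$. If the biases of $F^{(\ell)}$ are also added to $F'$, then both terms in $(\mathrm N_\ell)$ grow by at most a constant factor, and $\done$ does not grow. The rest of the proof is unchanged.

\subsection{Necessity and lower bounds}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
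(a) By Theorem~\ref{thm:exch}, it suffices to show that each term of~\eqref{eq:eps} tends to zero. The first does because $\xi\to g$ in law and $\E|\xi|^2=d$. The square of the second is $2d-2\,\E\tr\Gamma^{1/2}$, which tends to zero by Fatou's lemma. For the third, use $\sum_k|w_{1k}|^q\le\Gamma_{11}\max_k|w_{1k}|^{q-2}$ and bounded convergence.

(b) Use one input, the first coordinate vector, so that only the first marginal of $\nu$ matters. We may take $c_w^{(1)}=1$. With $\sigma\equiv1$ the output is $\xi$, which gives the first condition. With $\sigma(x)=x$ and a standard Gaussian marginal, characteristic functions give $\E e^{-r\,u^\top\Gamma u}\to e^{-r|u|^2}$ for all $r>0$ and $u\in\R^d$. Hence $u^\top\Gamma u\to|u|^2$ in probability, which is the second condition.

With $\sigma(x)=x$ and a Laplace marginal of variance one, we get $\E\prod_k(1+w_{1k}^2/2)^{-1}\to e^{-1/2}$. Put $y=\max_kw_{1k}^2/2$. Then
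\[
\prod_k(1+w_{1k}^2/2)^{-1}-e^{-\Gamma_{11}/2}\ge e^{-\Gamma_{11}/2}\Bigl(\frac{e^y}{1+y}-1\Bigr)\ge0 .
\]
The mean of the left side tends to zero and $\Gamma_{11}\to1$ in probability. So $y\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In all three examples $n_0=s=1$, $x_1=1$ and $c_w^{(\ell)}=1$. Below, $Z$ is standard Gaussian and $J$ is an independent Bernoulli variable.

(a) Put $n=n_m$, $\kappa=n^{1-q/2}$ and $\sigma=\cos$. Let all layers be Gaussian except $w^{(m)}$. Its entries are independent copies of $Z\sqrt{(1-\kappa)/n+J}$, where $\E J=\kappa/n$. They have variance $1/n$ and $q$th absolute moment $O(n^{-q/2})$. With $h_k=\cos F_k^{(m)}$, we compute
\begin{align*}
Y:=\log\E\bigl[\cos(2F_1^{(m+1)})\mid h\bigr]&=\sum_{k=1}^n\Bigl(-\frac{2(1-\kappa)h_k^2}n+\log\bigl(1-\tfrac\kappa n(1-e^{-2h_k^2})\bigr)\Bigr)\\
&=\frac1n\sum_{k=1}^n\Bigl(-2h_k^2+\kappa\bigl(e^{-2h_k^2}-1+2h_k^2\bigr)\Bigr)+O(1/n).
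\end{align*}
Let the other hidden widths tend to infinity. The $h_k$ converge jointly in law to independent copies of $\cos G_1^{(m)}$. In this limit $Y$ is bounded, with variance $O(1/n)$ and mean $-2K+c_0\kappa+O(1/n)$, where $K=\E\cos^2G_1^{(m)}$ and $c_0>0$.

If the average of $\cos(2F_i)$ over a layer is $y$ and the next weights are Gaussian, then the conditional mean of $\cos(2F_i)$ in the next layer is $e^{-1-y}$. Let $\Psi$ be the exponential function followed by $L-m-1$ applications of $y\mapsto e^{-1-y}$. By the law of large numbers in each later layer, $\E\cos(2F^{(L)})\to\E\Psi(Y)$, while $\E\cos(2G^{(L)})=\Psi(-2K)$. The difference is
\[
\Psi'(-2K)\,c_0\kappa+O(\kappa^2+1/n),
\]
and $\Psi'$ has no zeros. Since $\frac12\cos(2x)$ is $1$-Lipschitz, (a) follows.

(b) Take $L=2$, $n=n_1$, $\sigma(x)=x$, and $\nu$ uniform on $\{\pm1\}$. Put $T=\log n$. Let the entries of $w^{(1)}$ be independent copies of $Z\sqrt{u/n+T^2J}$, where $\E J=(\sqrt n\,T)^{-3}$ and $u=1-(\sqrt n\,T)^{-1}$. They have variance $1/n$ and third absolute moment $O(n^{-3/2})$. Let $n_2=\lceil\sqrt n\,T^3\rceil$. With probability at least $1-e^{-1}$ some entry has $J=1$, and then some output is conditionally Gaussian with variance at least $T^2$. Hence $\E\max_i|F_i^{(2)}|\ge cT$, whereas $\E\max_i|G_i^{(2)}|=O(\sqrt T)$. The distance tends to infinity, although $n_2^\phi n^{-1/2}\to0$ for $\phi<1$.

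(c) Take $L=2$, $n=n_1$, $n_2=1$, $\sigma(x)=(|x|-1)_+$, and Gaussian output weights. Let $\nu$ give mass $1/(2n)$ to each of $\pm n^{1/p}$ and split the rest equally between $\pm a$, where $a\le1$ makes the variance one. Its $p$th absolute moment is at most $2$. The output is zero with probability at least $1/4$, while $G^{(2)}$ is Gaussian with standard deviation $(n^{1/p}-1)n^{-1/2}$. So the distance is at least $c\,n^{1/p-1/2}$ for large $n$.
\end{proof}

\subsection{Stein's method results}\label{sec:stein}

It remains to prove Lemma~\ref{lem:clt}. We need a multivariate form of the combinatorial central limit theorem of \citet{Hoeffding}, for unbounded test functions and with no logarithmic loss. The methods are known: the couplings follow \citet{Bolthausen} and \citet{Goldstein}, and the self-bounding argument follows \citet{Gotze}; see also \citet{BG}. We give a proof of the exact statement that we use.

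\begin{theorem}\label{thm:stein}
Let $X_1,\dots,X_n\in\R^m$ be independent or of permutation type, with $|X_k|\le b$. Suppose $S=\sum_k(X_k-\E X_k)$ has covariance $\Sigma\preceq bI$. Then $\E|S|^4\le C$. If also $\Sigma\succeq I/b$, then
\[
\dstar\bigl(S,N(0,\Sigma)\bigr)\le C\sum_k\E|X_k|^3 .
\]
Here $C$ depends only on $b$ and $m$.
\end{theorem}

\begin{proof}
The independent case is a limit of the other one. Take an $N\times N$ array bounded by $b$ whose $k$th row has empirical law converging to the law of $X_k$ for $k\le n$, and whose other rows vanish. As $N\to\infty$, $(c_{k\pi(k)})_{k\le n}$ converges in law to $(X_k)_{k\le n}$. The bounds, applied with $2b$, pass to the limit for each test function.

So let $X_k=c_{k\pi(k)}$ and $\beta=\sum_k\E|X_k|^3=n^{-1}\sum_{k,a}|c_{ka}|^3$. Centering the rows and columns of the array leaves $S$ unchanged, and multiplies $\max|c_{ka}|$ and $\beta^{1/3}$ by at most $4$. We may thus assume that all row and column sums vanish, and $S=S(\pi)=\sum_kc_{k\pi(k)}$.

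\emph{Couplings.} Let $\alpha$ be an injection from a subset of $\{1,\dots,n\}$ into $\{1,\dots,n\}$. Obtain $\pi^\alpha$ from $\pi$ by imposing the values of $\alpha$ one at a time, each by a transposition. Then $\pi^\alpha$ is uniform among the permutations extending $\alpha$. It agrees with $\pi$ outside $\operatorname{dom}\alpha\cup\pi^{-1}(\operatorname{im}\alpha)$. Write $\pi[\alpha]$ for the restriction of $\pi$ to this set. The difference $S(\pi^\alpha)-S(\pi)$ is determined by $\alpha$ and $\pi[\alpha]$. Given $\pi[\alpha]$, the permutation $\pi$ is uniform among the extensions of $\pi[\alpha]$.

Now let $\alpha=(k_1\mapsto a_1,\,k_2\mapsto a_2)$ be uniform subject to $k_1\ne k_2$ and $a_1\ne a_2$. Let $U$ be uniform on $[0,1]$ and $\wt\pi$ a second uniform permutation, with $\pi,\alpha,U,\wt\pi$ independent. Put $\alpha'=\pi[\alpha]$, $\alpha''=\wt\pi[\alpha']$, and
\begin{gather*}
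D=c_{k_1a_2}+c_{k_2a_1}-c_{k_1a_1}-c_{k_2a_2},\qquad R=S(\pi^\alpha)-S+UD,\\
\wt S=S(\wt\pi),\qquad \wt R=S(\wt\pi^{\alpha'})-\wt S .
\end{gather*}
Let $\mathcal G$ be generated by $\alpha,\alpha',U$. Then $D$ is independent of $S$, both $D$ and $R$ are $\mathcal G$-measurable, and $\wt S$ is independent of $\mathcal G$. Given $\mathcal G$, the vectors $S$ and $\wt S+\wt R$ have the same law.

Let $\tau$ be the sum of $|c_{ka}|$ over $k\in\operatorname{dom}\alpha''$ and $a\in\operatorname{im}\alpha''$. There are at most $64$ terms, so $|D|+|R|+|\wt R|\le C\tau$ and $\tau\le C$. The law of $\alpha''$ is invariant under separate relabelings of rows and columns. Each pair $(k,a)$ therefore occurs with probability at most $64/n^2$, and
\begin{equation}\label{eq:tau}
n\,\E\tau^3\le C\beta .
\end{equation}

\emph{The Stein identity.} The pair $(S(\pi^\alpha),S(\pi^\alpha)+D)$ is exchangeable. Since the row and column sums vanish, $\E[D\mid\pi^\alpha]=-\frac2{n-1}S(\pi^\alpha)$. Hence, for smooth $u$,
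\begin{equation}\label{eq:id}
\E\langle S,\nabla u(S)\rangle=\frac{n-1}4\,\E\bigl\langle D,\nabla u(S(\pi^\alpha)+D)-\nabla u(S(\pi^\alpha))\bigr\rangle=\frac{n-1}4\,\E\bigl[D^\top\nabla^2u(S+R)D\bigr].
\end{equation}
Quadratic $u$ gives $\frac{n-1}4\E DD^\top=\Sigma$. Then $u(x)=|x|^4$ gives $\E|S|^4\le3\tr\Sigma\cdot\E(|S|+C)^2\le C$, which is the first assertion. Given $\mathcal G$ and $\alpha''$, the permutation $\wt\pi$ is uniform subject to at most eight prescribed values. The coupling above moves the sum by a bounded amount, so
\begin{equation}\label{eq:condmom}
\E\bigl[(1+|\wt S|)^3\mid\mathcal G,\alpha''\bigr]\le C .
\end{equation}

\emph{The approximation bound.} After a linear change of variables we may assume $\Sigma=I$. Let $Z\sim N(0,I)$ and $\gamma=\dstar(S,Z)<\infty$. For $f\in\mathcal F$, put $f_t(x)=\E f(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:der}
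|\nabla^jf_t(x)|\le Ce^{-t}\,t^{-(j-1)/2}(1+|x|)^3,\qquad j=2,3,4 .
\end{equation}
Since $\E f_t(Z+y)=\E f(Z+e^{-t}y)$, we also have $|\E\nabla^3f_t(Z+y)|\le Ce^{-t}$ for $|y|\le C$. Comparing $\wt S$ with $Z$ by means of~\eqref{eq:der} with $j=4$, we get
\begin{equation}\label{eq:third}
|\E\nabla^3f_t(\wt S+y)|\le Ce^{-t}(1+\gamma t^{-3/2}),\qquad|y|\le C .
\end{equation}
We have $\partial_tf_t=\Delta f_t-\langle x,\nabla f_t\rangle$. By~\eqref{eq:id} and the properties of the couplings,
\[
-\frac{d}{dt}\E f_t(S)=\frac{n-1}4\,\E\Bigl[D^\top\bigl(\nabla^2f_t(\wt S+\wt R+R)-\nabla^2f_t(\wt S+\wt R)\bigr)D\Bigr].
\]
Write the matrix in the middle as $\nabla^2f_t(\wt S+R)-\nabla^2f_t(\wt S)$ plus a remainder $Q_t$. By~\eqref{eq:third}, the conditional mean of the first part given $\mathcal G$ has norm at most $C|R|e^{-t}(1+\gamma t^{-3/2})$. The remainder is a second difference of $\nabla^2f_t$, with increments $R$ and $\wt R$. So~\eqref{eq:der} with $j=2$ and $j=4$ gives
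\[
\int_0^\infty|Q_t|\,dt\le C(1+|\wt S|)^3\int_0^\infty\bigl(t^{-1/2}\wedge\tau^2t^{-3/2}\bigr)\,dt\le C(1+|\wt S|)^3\,\tau .
\]
Integrate over $t\ge r^2$, for any $r>0$, and use~\eqref{eq:tau} and~\eqref{eq:condmom}. This gives
\[
|\E f_{r^2}(S)-\E f(Z)|\le C_1\beta(1+\gamma/r).
\]
Also $|f-f_{r^2}|(x)\le Cr(1+|x|)^4$, so $|\E f(S)-\E f_{r^2}(S)|\le Cr$. Thus $\gamma\le Cr+C_1\beta(1+\gamma/r)$, and the choice $r=2C_1\beta$ yields $\gamma\le C\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $X_{ik}''=X_{ik}\ind_{\{|X_{ik}|>1\}}$ and $S_i''=S_i-S_i'$. Then
\[
|\E S_i'|=|\E S_i''|\le\sum_k\E|X_{ik}''|\le\sum_k\E|X_{ik}''|^2\le\Lambda_i\le b .
\]
For vectors $Y_k$ of either type, $\tr\Cov(\sum_kY_k)\le2\sum_k\E|Y_k|^2$. In the permutation case this follows from Hoeffding's formula, by which the left side is $(n-1)^{-1}$ times the sum of squares of the doubly centered array. Hence $\E|S_i''|^2\le C\Lambda_i$ and $\tr\Cov(S_i')\le2b$. Theorem~\ref{thm:stein} now gives $\E|S_i'|^4\le C$.

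Conditioning on $X_k$, or on $\pi(k)$, can be achieved by changing at most two summands of $S_j'$. So $\E[\,|S_j'|\mid X_k]\le\E|S_j'|+4\le C$, and
\[
\E\bigl[|S_j'|\,|S_i''|\bigr]\le C\sum_k\E|X_{ik}''|\le C\Lambda_i .
\]
These bounds prove (a). They also give $|\Cov(S')-\Cov(S)|\le C\sum_i\Lambda_i$.

If $\sum_i\Lambda_i+|\Cov(S)-\Sigma|$ exceeds a small constant depending on $b,d,s$, then (b) follows from the fourth moment bound. Otherwise $\Cov(S')\succeq I/(2b)$ on $\mathcal E^d$, and Theorem~\ref{thm:stein} gives
\[
\dstar\bigl(S'-\E S',N(0,\Cov(S'))\bigr)\le C\sum_i\Lambda_i .
\]
Restoring the mean costs $C|\E S'|$. Replacing $\Cov(S')$ by $\Sigma$ costs $C|\Cov(S')-\Sigma|$, because the matrix square root is Lipschitz on the matrices bounded below by $I/(2b)$. This proves (b).
\end{proof}

\end{document}
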